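# Risk-Averse LMSR Traders Approximate Every Neutral Valid Pool Of $n$ Binary Forecasts In $n-1$ Sessions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Das showed that the price of a binary market scoring rule (MSR) facing myopic risk-averse traders is a valid opinion pool, and asked which pools arise in this way. We prove a converse. Let many one-shot traders share $n\ge2$ opinions, and divide trading into sessions, in which a trader may instead adopt the previous closing price as her belief. For any well-behaved symmetric rule, such as the logarithmic rule (LMSR), the functions of the opinions that closing prices can approximate, as utilities and arrival orders vary, are exactly the continuous valid pools that treat the two outcomes alike. For a well-behaved rule that is symmetric on no interval, they are exactly the continuous valid pools. In both cases $n-1$ sessions suffice, and for $n\ge3$ a generic pool needs that many. The lower bound comes from a weighted vote hidden in every session. For the same rules, a constant-sum committee rule can be approximated in one session if and only if it is roughly weighted.

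## 1 Introduction

When a prediction market closes, what function of its participants' opinions has it computed? Chakraborty and Das [2015] gave a general partial answer for the market scoring rules of Hanson [2003]. If the event is binary and the traders are myopic and risk-averse, the price is a unanimous, bounded and monotone function of their beliefs and the opening price. It is therefore a *valid opinion pool*. They also found the utilities that make LMSR a logarithmic or a linear pool, and proposed identifying the conditions under which a market reproduces a given pool.

That question decides how much the correspondence between markets and pools tells us. Utility maximization might impose further laws on prices, confining markets to a small family of averages. Alternatively, the three axioms might be all that can be said.

We show that the answer depends on how often traders can learn from the price. Our markets have $n$ underlying opinions, each of which may be held by many traders. Trading runs in sessions under one fixed scoring rule, and some traders, called followers, take the last closing price as their belief. A market with one session and no followers is *static*. We study the pools that can be approximated by choosing the traders' utilities and order.

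For well-behaved rules that are symmetric everywhere or on no interval, we obtain a complete characterization (Section 3). The only laws are the three axioms, continuity, and symmetry between outcomes if the rule has it. With two opinions, static markets already approximate every such pool. With $n\ge3$ opinions, $n-1$ sessions are enough, and the pools that need fewer form a nowhere dense set.

Both bounds come from a connection between trading and voting. A static market can approximate any of these pools that defers to a strict weighted majority, however it behaves when the vote is tied (Section 3.1). In the other direction, under every well-behaved rule, a coalition can pin the price at its own belief against all other traders only if it wins or ties a weighted vote (Section 3.2). The two conditions coincide for constant-sum committee rules. Finally, the two examples of Chakraborty and Das are the only smooth quasi-arithmetic averages that a single trade computes exactly (Section 3.3).

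### 1.1 Related Work

The closest work is Chakraborty and Das [2015], whose first-order condition is our starting point. Most other research also proceeds from given preferences to the resulting pool. Pennock [1999] and Beygelzimer et al. [2012] obtain classical pools in competitive equilibrium, and Abernethy et al. [2014] treat exponential utility against a market maker. Sethi and Vaughan [2016] and Yu et al. [2022] study the limiting prices of repeated trading, the latter obtaining geometric and power means. Manski [2006] shows that budgeted risk-neutral bettors produce a quantile of beliefs, and Freeman et al. [2019] interpret one of the generalized medians of Moulin [1980] as a clearing price. We know of no earlier characterization of the whole class of pools that a MSR can approximate.

Our question is in the spirit of the Sonnenschein–Mantel–Debreu theorem (Debreu [1974]). That theorem prescribes demand as a function of prices in one economy. We prescribe the price as a function of all beliefs, using one list of expected-utility traders.

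From the control theory of deep networks we borrow the idea of steering finitely many inputs simultaneously (Cuchiero et al. [2019], Li et al. [2019]). Tabuada and Gharesifard [2020] use monotonicity to pass from finite samples to uniform approximation, as we do. Our particular difficulty is that a trader can push the price only toward her belief, so individual moves cannot be reversed. Our nearest-point arguments are of the kind used for flow-invariant sets (Brezis [1970]). Roughly weighted games are studied by Taylor and Zwicker [1999] and Gvozdeva and Slinko [2009].

## 2 Model and definitions

Let $I=(0,1)$. A *profile* $\pi\in I^n$ lists $n$ opinions about the probability of a binary event. We write $\ell(p)=\ln\frac{p}{1-p}$ for log-odds and $\operatorname{med}$ for the median of three numbers. Profiles are ordered coordinatewise. For weights $w_i$ and a set $S$, we write $w(S)=\sum_{i\in S}w_i$.

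### 2.1 Opinion Pool (OP)

**Definition 1.** *A* valid pool *is a continuous, nondecreasing function $f:I^n\to I$ with $f(v,\dots,v)=v$ for all $v$. It is* neutral *if $f(1-\pi)=1-f(\pi)$.*

Boundedness, $\min_i\pi_i\le f(\pi)\le\max_i\pi_i$, follows. These are the axioms of Garg et al. [2004] used by Chakraborty and Das, with continuity made explicit and with monotonicity taken weakly so that it survives limits.

Given weights $w_i\ge0$ summing to one, the weighted medians of $\pi$ form the nonempty compact interval
$$M(\pi)=\big\{v:\ w(\{i:\pi_i>v\})\le\tfrac12,\ \ w(\{i:\pi_i<v\})\le\tfrac12\big\}.$$
A pool is a *median selection* if, for some fixed weights, $f(\pi)\in M(\pi)$ for all $\pi$. Every valid pool of two opinions is a median selection, with equal weights.

### 2.2 Market Scoring Rule (MSR)

We use *well-behaved* rules in the sense of Chakraborty and Das. The score in outcome $j\in\{0,1\}$ is $s_j(p)=G(p)+G'(p)(j-p)$, where $G$ is continuous on $[0,1]$ and thrice differentiable on $I$, with $G''>0$.

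A trader who moves the price from $q$ to $p$ receives $c_j=s_j(p)-s_j(q)$. Equivalently, she buys $d=G'(p)-G'(q)$ shares. Since $s_j'(p)=(j-p)G''(p)$, there is an average price $\bar p$ between $q$ and $p$ with
$$c_1=(1-\bar p)d,\qquad c_0=-\bar p\,d.\tag{1}$$

Call the rule *symmetric* if $G''(p)=G''(1-p)$ for all $p$, and *skew* if this equality holds on no open interval. The logarithmic, quadratic and spherical rules are symmetric. In particular, LMSR has $G''(p)=b/(p(1-p))$. Every rule with $G$ analytic on $I$ is symmetric or skew.

A *risk-averse utility* is a $C^2$ function $u$ on $(c^{\min},\infty)$, where $-\infty\le c^{\min}<0$, with $u'>0>u''$. If $c^{\min}$ is finite, we require $u'(c)\to\infty$ as $c\downarrow c^{\min}$. Put $\psi(c)=-\ln(u'(c)/u'(0))$, a strictly increasing function with $\psi(0)=0$.

**Lemma 1** (Chakraborty and Das [2015], Lemmas 3 and 4). *A myopic trader with utility $u$ and belief $\theta\in I$ moves the price from $q\in I$ to the unique solution $p=T_u(q,\theta)$ of*
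$$\psi(c_1)-\psi(c_0)=\ell(\theta)-\ell(p).\tag{2}$$
*The function $T_u$ is a valid pool, strictly increasing in both arguments.*

Under a symmetric rule, replacing $(p,q)$ by $(1-p,1-q)$ exchanges $c_0$ and $c_1$, so $T_u$ is neutral.

**Definition 2.** *A* session *is a finite list of traders $(u_t,i_t)$, with $i_t\in\{0,\dots,n\}$, who trade once each in order. Trader $t$ has belief $\pi_{i_t}$, where $\pi_0$ is the price at which the session opened. She is a* follower *if $i_t=0$. A $k$-*session market *runs $k$ sessions, each opening at the previous closing price. A* static market *has one session and no followers.*

The lists of traders do not depend on the profile. A static market is thus the model of Chakraborty and Das, with several traders allowed to share an opinion. We write $F(p_0,\pi)$ for the final price of a market that opens at $p_0$.

**Definition 3.** *A function $f:I^n\to I$ is* implementable *by a class of markets if the class contains a sequence with $F_m(p_0,\pi)\to f(\pi)$ uniformly on compact subsets of $I^{n+1}$.*

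## 3 Opinion pools as limits of MSR markets

Let $\mathcal P_n$ be the set of neutral valid pools if the rule is symmetric, and the set of all valid pools if it is skew. We give it the topology of uniform convergence on compact sets. Complete proofs of the results in this section are in the Supplementary Material.

**Theorem 1.** *Fix a well-behaved rule that is symmetric or skew, and let $n\ge2$.*

1. *Every function implementable by markets with any numbers of sessions belongs to $\mathcal P_n$.*
2. *Every $f\in\mathcal P_n$ is implementable in $n-1$ sessions, and by static markets if $n=2$.*
3. *For $n\ge3$, the pools implementable in $n-2$ sessions form a closed, nowhere dense subset of $\mathcal P_n$.*

**Proof sketch.** Part 1 follows from Lemma 1. For part 2, the first session brings the price as close to $f(\pi)$ as possible within the range of the first two opinions. Each later session extends the range by one opinion. All these steps are median selections, which Theorem 2 implements. For part 3, we consider pools in which any one opinion can prevail against all the others. Theorem 3 implies that $k$ sessions can give this power to at most $k+1$ opinions. $\square$

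The scoring rule never changes, so the market maker's worst-case loss bound does not grow with the accuracy or the number of sessions. An explicit pool needing $n-1$ sessions is
$$f^*(\pi)=\max\{\tfrac12,\pi_1,\dots,\pi_n\}+\min\{\tfrac12,\pi_1,\dots,\pi_n\}-\tfrac12,\tag{3}$$
which listens to the boldest expert on each side. By closedness, mixing it with a small multiple of the arithmetic mean gives a strictly increasing example.

### 3.1 Median selections as static markets

**Theorem 2.** *For a well-behaved rule that is symmetric or skew, every median selection in $\mathcal P_n$ is implementable by static markets.*

**Proof sketch.** We run the same traders on finitely many profiles at once. Small traders whose orders are proportional to the weights drive each price into $M(\pi)$. Inside this interval their orders cancel. By adjusting their utilities, we can leave any desired price-dependent residual order, and so move distinct prices independently. When the prices of two incomparable profiles meet, one more small trader can put either ahead. This lets us reach the required configuration. $\square$

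**Corollary 1.** *Fix such a rule and $\alpha<\beta$ in $I$, and allow static markets to include traders with the fixed beliefs $\alpha$ and $\beta$. For any fixed opening price, a continuous function $f:[\alpha,\beta]^n\to[\alpha,\beta]$ is a uniform limit of closing prices if and only if it is nondecreasing.*

**Bayesian interpretation:** Suppose the opinions are posteriors from conditionally independent signals and a uniform prior. The posterior given all signals has log-odds $\sum_i\ell(\pi_i)$. It violates boundedness, so the informed traders cannot produce it on their own. By Corollary 1, a market that also contains two uninformed partisan camps can approximate this posterior, truncated to $[\alpha,\beta]$, although no trader learns from prices.

### 3.2 A session as a weighted vote

Fix a sequence of one-session markets $F_m$, viewed as functions of $(\pi_0,\dots,\pi_n)$. A coalition $S\subseteq\{0,\dots,n\}$ *holds the price up at $v$* if there are $\pi^m\to\pi\in I^{n+1}$ such that
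$$\pi_i=v\ \ (i\in S),\qquad \pi_i<v\ \ (i\notin S),\qquad F_m(\pi^m)\to v.$$
It *holds the price down at $v$* if the same is true with $\pi_i>v$ for $i\notin S$.

**Theorem 3.** *Fix any well-behaved rule, any sequence of one-session markets, and $v\in I$. Put $\rho=\max\{\frac v{1-v},\frac{1-v}v\}$. There are buying weights $B_0,\dots,B_n\ge0$ and selling weights $A_0,\dots,A_n\ge0$, not all zero, with $A_i\le\rho B_i$ and $B_i\le\rho A_i$, such that:*

1. *$B(S)\ge A(S^c)$ whenever $S$ holds the price up at $v$;*
2. *$A(S)\ge B(S^c)$ whenever $S$ holds the price down at $v$.*

The weights measure the trading capacity of each opinion in the last stretch of the session. No assumption is made on the number of traders or on how their utilities vary along the sequence.

**Corollary 2.** *In this setting, if $\frac13<v<\frac23$, no three pairwise disjoint coalitions can each hold the price up at $v$.*

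**Committee rules:** A *constant-sum game* is a family $\mathcal W$ of winning subsets of $\{1,\dots,n\}$ that is closed under supersets and contains exactly one of each pair of complementary sets. Its *committee rule* is
$$f_{\mathcal W}(\pi)=\max_{S\in\mathcal W}\min_{i\in S}\pi_i.$$
Such a game is *roughly weighted* if some nonnegative weights summing to one give every winning coalition weight at least $\frac12$.

**Corollary 3.** *For a well-behaved rule that is symmetric or skew, the committee rule of a constant-sum game is implementable in one session if and only if the game is roughly weighted. In that case static markets suffice.*

All constant-sum games with at most six players are roughly weighted (Gvozdeva and Slinko [2009]). The seven-player game generated by the lines of the Fano plane is not, because the average line has weight $3/7$. Similarly, a static market can approximate the median of nine opinions, but not the median of the medians of three disjoint triples. The minimal winning coalitions of the latter have average weight $4/9$.

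### 3.3 A single trade as an average

Quasi-arithmetic pools (see Neyman and Roughgarden [2021]) average the opinions after a change of scale. For a single exact trade, this family yields nothing beyond the known examples.

**Proposition 1.** *Let $G$, $u$ and $g:I\to\mathbb R$ be $C^\infty$ on their open domains, with $g'>0$. Suppose that for some $\omega\in(0,1)$ and all $q,\theta\in I$,*
$$g(T_u(q,\theta))=\omega g(\theta)+(1-\omega)g(q).$$
*Then the market is LMSR, and $T_u$ is a linear or a logarithmic pool.*

## 4 Discussion and future work

For symmetric and skew rules, Theorem 1 turns the implication from markets to pools into an equivalence, and finds the exact number of sessions needed. It describes what risk-averse traders can produce. It does not provide a mechanism for a given population, since the utilities are chosen to fit the pool, and we give no bound on the number of traders.

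The full class of concave utilities matters. Under LMSR, let $R_j=\psi'(c_j)$ be the trader's absolute risk aversion in outcome $j$. Differentiating (2) gives
$$\frac{\partial\ell(p)}{\partial\ell(\theta)}+\frac{\partial\ell(p)}{\partial\ell(q)}=\frac{1+b[(1-q)R_1+qR_0]}{1+b[(1-p)R_1+pR_0]}.$$
If absolute risk aversion is nonincreasing, then $(R_1-R_0)(p-q)\le0$, and this ratio is at most one. This resembles the underreaction found by Ottaviani and Sørensen [2015]. Markets of such traders are 1-Lipschitz in log-odds for the maximum norm, whereas $f^*$ is not. Characterizing their pools remains open.

Also open are rules that are neither symmetric nor skew, and a full description of the static pools for $n\ge3$. For the latter, Theorems 2 and 3 give a sufficient condition and a necessary one.

# Supplementary Material

## 1 Median selections as static markets

We prove Theorem 2. Let $f\in\mathcal P_n$ be a median selection for weights $w$, and relabel the opinions so that $w_1>0$.

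### 1.1 Reduction to finitely many profiles

Fix a finite set $Q\subset I^n$ closed under $\pi\mapsto1-\pi$. Let $\mathcal R$ be the closure of the set of vectors $(F(\pi_1,\pi))_{\pi\in Q}$, where $F$ ranges over static markets. Thus the run for profile $\pi$ opens at the price $\pi_1$.

By Lemma 1, $\mathcal R$ is a compact subset of $I^Q$, and it is mapped into itself when one more trader trades. Every $x\in\mathcal R$ has $x_\pi\le x_{\pi'}$ whenever $\pi\le\pi'$. If the rule is symmetric, also $x_{1-\pi}=1-x_\pi$. We will show that
$$f|_Q\in\mathcal R.\tag{4}$$

This suffices. Apply (4) to the grid of mesh $2^{-m}$ in $I^n$, and choose $F_m$ with $|F_m(\pi_1,\pi)-f(\pi)|\le1/m$ on the grid. Sandwiching a profile between neighboring grid points, monotonicity and the continuity of $f$ give $F_m(\pi_1,\pi)\to f(\pi)$ uniformly on compact sets.

To allow any opening price, put in front a trader with opinion 1 and $\psi(c)=c/\tau$. By (2), she leaves a price $p$ with
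$$|\ell(p)-\ell(\pi_1)|\le|G'(\pi_1)-G'(p_0)|/\tau.$$
Since each $F_m$ is continuous, letting $\tau$ grow fast enough with $m$ gives the convergence in Definition 3.

### 1.2 Small trades

Call $V\in\mathbb R^Q$ *feasible* at $x\in\mathcal R$ if $\operatorname{dist}(x+\varepsilon V,\mathcal R)=o(\varepsilon)$ as $\varepsilon\downarrow0$. The feasible directions at $x$ form a closed set. If a $C^1$ function attains its minimum over $\mathcal R$ at $x$, its derivative in every feasible direction is nonnegative. Put
$$\kappa(p)=\frac1{p(1-p)G''(p)}.$$

**Lemma 2.** *Let $x\in\mathcal R$, and let $h_1,\dots,h_n$ be nonnegative concave functions on $[0,1]$. The following directions are feasible at $x$:*
$$U^i_\pi=\frac{\ell(\pi_i)-\ell(x_\pi)}{G''(x_\pi)}\qquad(i=1,\dots,n),\tag{5}$$
$$V_\pi=\kappa(x_\pi)\Big[\sum_{i:\pi_i>x_\pi}h_i(x_\pi)-\sum_{i:\pi_i<x_\pi}h_i(1-x_\pi)\Big].\tag{6}$$

*Proof.* Let $\psi$ be a smooth bijection of $\mathbb R$ with $\psi'>0$ and $\psi(0)=0$. Define $D_\psi(p,z)$ as the unique solution $d$ of
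$$\psi((1-p)d)-\psi(-pd)=z.$$
It is continuous in $(p,z)$. By (1) and (2), a trader with belief $\theta$ and risk-averse utility $\int_0^c e^{-\psi(s/\varepsilon)}\,ds$ buys exactly $\varepsilon D_\psi(\bar p,\ell(\theta)-\ell(p))$ shares. Prices stay in a compact subinterval of $I$, so she moves the price by $O(\varepsilon)$. A fixed finite list $(\psi_t,i_t)$ of such traders therefore moves $x_\pi$ by
$$\frac{\varepsilon}{G''(x_\pi)}\sum_tD_{\psi_t}\big(x_\pi,\ell(\pi_{i_t})-\ell(x_\pi)\big)+o(\varepsilon).$$
The coefficients of $\varepsilon$ form a feasible direction. One trader with $\psi(c)=c$ gives (5).

For $a,b>0$, consider
$$\psi^{(N)}(c)=c/N+e^{N(c-a)}-e^{-N(c+b)}-e^{-Na}+e^{-Nb}.$$
As $N\to\infty$, this tends to $0$ on $(-b,a)$, to $+\infty$ above $a$, and to $-\infty$ below $-b$. With the tent function $h_{a,b}(p)=\min\{ap,b(1-p)\}$, it follows that
$$p(1-p)D_{\psi^{(N)}}(p,z)\longrightarrow
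\begin{cases}h_{a,b}(p),&z>0,\\0,&z=0,\\-h_{a,b}(1-p),&z<0.\end{cases}$$
By closedness, (6) is feasible when each $h_i$ is a finite sum of tents.

In general, interpolate $h_i$ linearly through the finitely many points $x_\pi$ and $1-x_\pi$, with value zero at $0$ and $1$. The interpolant is concave, so it is a sum of tents, one for each kink. It gives the same direction (6). $\square$

### 1.3 Tied profiles

Let $Z(\pi,v)=\sum_iw_i\operatorname{sgn}(\pi_i-v)$. This is positive when $v$ is below $M(\pi)$ and negative when $v$ is above it.

Call $\pi$ *tied* if $M(\pi)=[v^-,v^+]$ with $v^-<v^+$. In that case the sets $\{i:\pi_i>v^-\}$ and $\{i:\pi_i<v^+\}$ cover all indices and each has weight at most $\frac12$. Hence exactly half the weight lies at or below $v^-$, and half at or above $v^+$. Each endpoint carries positive weight, since otherwise $M(\pi)$ would extend past it. Therefore
$$Z(\pi,v^-)>0,\qquad Z(\pi,v)=0\ \ (v^-<v<v^+),\qquad Z(\pi,v^+)<0.\tag{7}$$

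Since $w_1>0$, a tied profile is of one of two types: *high* if $\pi_1\ge v^+$, and *low* if $\pi_1\le v^-$. The map $\pi\mapsto1-\pi$ exchanges the types. Let $E$ be the set of all tied profiles in $Q$ if the rule is skew, and the set of high ones if it is symmetric. For $\pi\in E$, put
$$r_\pi(x)=\begin{cases}x_\pi,&\pi\text{ high},\\1-x_\pi,&\pi\text{ low}.\end{cases}$$
Call $x$ *interior* if $x_\pi$ is in the interior of $M(\pi)$ for every $\pi\in E$.

We use two instances of (6). First, $h_i(p)=w_ip(1-p)$ gives the feasible direction
$$W_\pi=Z(\pi,x_\pi)/G''(x_\pi).$$
Second, let $\eta$ be any smooth function with compact support in $I$, and take
$$h_i(p)=Kw_ip(1-p)+\mathbf 1_{\{i=1\}}\eta(p).$$
For large $K$ these functions are concave and nonnegative. At an interior point of $\mathcal R$, the terms in $K$ cancel on $E$ by (7). So there is a feasible direction along which
$$\dot r_\pi=\begin{cases}\kappa(r_\pi)\eta(r_\pi),&\pi\text{ high},\\\kappa(1-r_\pi)\eta(r_\pi),&\pi\text{ low}.\end{cases}\tag{8}$$

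### 1.4 Steering all the prices

Let $\mathcal S=r(\mathcal R)$, a compact set. Let $\Omega\subset\mathbb R^E$ consist of the vectors $r(x)$ for which $x\in I^Q$ is interior and $x_\pi<x_{\pi'}$ whenever $\pi\le\pi'$ are distinct members of $E$ of the same type. This set is defined by finitely many strict linear inequalities, so it is open and convex. The hyperplanes $r_\pi=r_{\pi'}$ cut it into open convex *chambers*. Steps 1 to 4 show that $\Omega$ is nonempty and contained in $\mathcal S$. If $E$ is empty, only Step 5 is needed.

**Step 1: $\mathcal R$ contains an interior vector.** Minimize the $C^1$ function $\sum_{\pi\in Q}\operatorname{dist}(x_\pi,M(\pi))^2$ over $\mathcal R$. Wherever it is positive, its derivative along $W$ is negative. So the minimum is zero. By (7), a small move from the minimizer along $W$ carries every tied coordinate that sits at an endpoint into the interior of its interval.

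**Step 2: $\mathcal S$ meets a chamber.** Choose an interior $x\in\mathcal R$ for which the $r_\pi(x)$ take the largest possible number of distinct values. A small move cannot merge distinct values, so by maximality it cannot separate equal ones. Suppose $r_\pi=r_{\pi'}=v$ with $\pi\ne\pi'$.

If the two profiles have the same type, then $x_\pi=x_{\pi'}$. A direction $U^i$ with $\pi_i\ne\pi_i'$ separates them, a contradiction.

Otherwise the rule is skew, and we may assume that $\pi$ is high. Let one trader with opinion 1 and $\psi(c)=c/\varepsilon$ trade. The new value of $r_\pi$ is greater than $v$, is continuous in $\varepsilon$, and tends to $v$ as $\varepsilon\downarrow0$. By skewness, there are arbitrarily small $\varepsilon$ for which this value $v'$ satisfies $\kappa(v')\ne\kappa(1-v')$. By maximality, $r_{\pi'}=v'$ too. Now (8) with $\eta(v')\ne0$ separates the pair, again a contradiction.

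So all the $r_\pi(x)$ are distinct. Since $x_\pi$ is nondecreasing in $\pi$, the vector $r(x)$ lies in a chamber.

**Step 3: $\mathcal S$ contains each chamber that it meets.** At a point of $\mathcal S$ in a chamber $C$, the coordinates are distinct. By choosing $\eta$ in (8), we can therefore move in any direction of $\mathbb R^E$.

Suppose $C$ meets $\mathcal S$ but is not contained in it. As $C$ is connected and $\mathcal S$ is closed, some point of $C\cap\mathcal S$ is a limit of points outside $\mathcal S$. Take $z\notin\mathcal S$ so close to it that a nearest point $r\in\mathcal S$ to $z$ lies in $C$. Moving from $r$ in the direction $z-r$ gives a nearer point of $\mathcal S$, a contradiction.

**Step 4: $\mathcal S$ contains $\Omega$.** Any two chambers are joined by a segment in $\Omega$ that crosses the hyperplanes one at a time. So consider a small ball in $\Omega$, centered on the hyperplane $r_\pi=r_{\pi'}$ and meeting no other, one of whose open halves lies in $\mathcal S$. The dividing disc also lies in $\mathcal S$. By Step 3, it suffices to reach a point in the other half.

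If $\pi$ and $\pi'$ have the same type, they are incomparable by the definition of $\Omega$. Choose $i,j$ with $\pi_i>\pi_i'$ and $\pi_j<\pi_j'$. On the disc $x_\pi=x_{\pi'}$, so $U^i$ and $U^j$ cross it in opposite senses.

If the types differ, the rule is skew. Choose a point of the disc where the common value $v$ has $\kappa(v)\ne\kappa(1-v)$. The directions (8) with $\eta(v)=1$ and $\eta(v)=-1$ cross the disc in opposite senses.

Thus $\mathcal S$ contains every chamber and, being closed, all of $\Omega$.

**Step 5: the untied profiles.** For untied $\pi$ we have $M(\pi)=\{f(\pi)\}$. Fix $z\in\Omega$, and let $x$ minimize
$$K\,|r(x)-z|^2+\sum_{\pi\text{ untied}}(x_\pi-f(\pi))^2$$
over $\mathcal R$. Since $z\in\mathcal S$, the minimum is at most $|Q|$. So $|r(x)-z|^2\le|Q|/K$, and $x$ is interior for large $K$. Then $W$ vanishes on $E$, and the derivative of the second term along $W$ is negative unless that term is zero. Hence $x_\pi=f(\pi)$ for all untied $\pi$.

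The vector $r(f|_Q)$ satisfies the weak forms of the inequalities defining the nonempty set $\Omega$, so it lies in the closure of $\Omega$. Letting $K\to\infty$ and then $z\to r(f|_Q)$, compactness gives $x\in\mathcal R$ that agrees with $f$ on $E$ and on the untied profiles. In the symmetric case, neutrality gives agreement on the low profiles as well. This proves (4) and Theorem 2. $\square$

### 1.5 Proof of Corollary 1

Necessity follows from Lemma 1. For sufficiency, extend $f$ to $I^n$ by truncating its arguments to $[\alpha,\beta]$, and define
$$\tilde f(a,b,\pi)=\begin{cases}\operatorname{med}(a,b,f(\pi)),&a\le b,\\\operatorname{med}(a,b,1-f(1-\pi)),&a\ge b.\end{cases}$$
The two formulas are continuous and nondecreasing, and both equal $a$ when $a=b$. So $\tilde f$ is a valid pool, and it is neutral by construction. It is a median selection with weight $\frac12$ on each of $a$ and $b$. Apply Theorem 2 and set $(a,b)=(\alpha,\beta)$. $\square$

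## 2 A session as a weighted vote

### 2.1 Proof of Theorem 3

Fix one witnessing sequence $\pi^m$ for each coalition that holds the price up, and one for each that holds it down. There are finitely many. Put $y^*=G'(v)$, and make the following choices for all witnesses together:

- $\zeta>0$ such that each limiting opinion outside the coalition differs from $v$ by at least $4\zeta$ in log-odds;
- $\delta>0$ such that $v$ and all prices in all witnessing runs lie in $[\delta,1-\delta]$;
- positive $\sigma=\sigma_m\to0$ such that $G'(F_m(\pi^m))$, and $G'(\pi_i^m)$ for each $i$ in the coalition, are within $\sigma^2$ of $y^*$.

**Trading capacities.** Let market $m$ have traders $1,\dots,T$. Define
$$a_t=\sup\{c:\psi_t(c)\le\zeta\},\qquad b_t=\sup\{c:\psi_t(-c)\ge-\zeta\},\qquad \tau_t(p)=\min\Big\{\frac{a_t}{1-p},\frac{b_t}{p}\Big\}.$$
These quantities are positive and may be infinite. If trader $t$ has belief $\theta$, leaves the price at $p$, and buys $d$ shares, then
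$$|\ell(\theta)-\ell(p)|\le\zeta\ \Longrightarrow\ d\le\tau_t(\bar p),\tag{9}$$
$$\ell(p)-\ell(\theta)>2\zeta\ \Longrightarrow\ d\le-\tau_t(1-\bar p).\tag{10}$$
For (9), we may assume $d>0$. Then $\psi_t(c_1)\ge0\ge\psi_t(c_0)$, so (2) gives $c_1\le a_t$ and $-c_0\le b_t$. For (10), equation (2) forces $d<0$, and either $\psi_t(c_0)>\zeta$ or $\psi_t(c_1)<-\zeta$. So $c_0\ge a_t$ or $-c_1\ge b_t$. In both cases (1) gives the claim.

For $p,p'\in[\delta,1-\delta]$, the formula for $\tau_t$ also gives
$$\tfrac12\tau_t(\tfrac12)\le\tau_t(p)\le\tau_t(\tfrac12)/\delta,\qquad \tau_t(p')\le(1+|p-p'|/\delta)\,\tau_t(p).\tag{11}$$

**The weights.** Add a dummy trader $0$, who does not trade, with $i_0=0$ and $a_0=b_0=\infty$. Let $t_0$ be the largest index with $\sum_{t\ge t_0}\tau_t(\frac12)\ge\sigma$. Lower $a_{t_0}$ and $b_{t_0}$ to a common positive value that makes this sum exactly $\sigma$. This preserves (11), and it preserves (10) if $t_0\ge1$. We will not use (9) for trader $t_0$. Put
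$$B_i^m=\frac1\sigma\sum_{t\ge t_0,\ i_t=i}\tau_t(v),\qquad A_i^m=\frac1\sigma\sum_{t\ge t_0,\ i_t=i}\tau_t(1-v).$$
These numbers are the same for all witnesses. They satisfy $A_i^m\le\rho B_i^m$ and $B_i^m\le\rho A_i^m$, and (11) gives $\frac12\le\sum_iB_i^m\le1/\delta$. Pass to a subsequence along which they converge, and call the limits $B_i$ and $A_i$.

**The last stretch of trading.** Let $S$ hold the price up. In its witnessing run, let $p_t$ be the price after trader $t$, and put $y_t=G'(p_t)$. For large $m$, boundedness gives $y_t\le y^*+\sigma^2$ for all $t$. Also $y_T\ge y^*-\sigma^2$.

Call a price $p$ *near* if $|G'(p)-y^*|\le\sigma^2+\sigma/\delta$. For large $m$, a trader who leaves a near price satisfies the hypothesis of (9) if $i_t\in S$, and that of (10) otherwise. In particular, if $t>t_0$ and $p_t$ is near, then
$$y_t-y_{t-1}\le\tau_t(\tfrac12)/\delta.$$
These bounds sum to at most $\sigma/\delta$. By downward induction from $T$, all of $p_{t_0},\dots,p_T$ are near.

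If $i_{t_0}\in S$, set $t_1=t_0$. If $i_{t_0}\notin S$, then $t_0\ge1$, because $p_0=\pi_0^m$ is not near when $0\notin S$. Trader $t_0$ then sells, so $y_{t_0}\le y_{t_0-1}\le y^*+\sigma^2$, and $p_{t_0-1}$ is near too. In this case set $t_1=t_0-1$.

In both cases the trades $t>t_1$ have average prices $v+o(1)$, uniformly in $t$. They include every $t\ge t_0$ with $i_t\notin S$. Summing (9) and (10) over them and using (11),
$$-2\sigma^2\le y_T-y_{t_1}\le\sigma\big[B^m(S)-A^m(S^c)+o(1)\big].$$
Dividing by $\sigma$ and letting $m\to\infty$ gives $B(S)\ge A(S^c)$.

If $S$ holds the price down, the same argument applies with buying and selling exchanged. Near $v$, its members sell at most $\tau_t(1-\bar p)$ shares and the others buy at least $\tau_t(\bar p)$. This gives $A(S)\ge B(S^c)$. $\square$

### 2.2 Proof of Corollary 2

Summing $B(S)\ge A(S^c)$ over three disjoint coalitions gives $\sum_iB_i\ge2\sum_iA_i$. But $\sum_iB_i\le\rho\sum_iA_i$, with $\rho<2$ and $\sum_iA_i>0$. $\square$

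### 2.3 Proof of Corollary 3

We have $f_{\mathcal W}(\pi)\ge v$ exactly when $\{i:\pi_i\ge v\}$ wins. By the constant-sum property, $f_{\mathcal W}(\pi)\le v$ exactly when $\{i:\pi_i\le v\}$ wins. So $f_{\mathcal W}$ is a neutral valid pool, and both sets win at $v=f_{\mathcal W}(\pi)$. If the game is roughly weighted, $f_{\mathcal W}$ is therefore a median selection, and Theorem 2 applies.

Conversely, suppose one-session markets implement $f_{\mathcal W}$. For winning $S$, set $\pi_i=\frac12$ on $S$ and $\pi_i=\frac14$ elsewhere, including $i=0$. This shows that $S$ holds the price up at $\frac12$. Here $\rho=1$, so Theorem 3 gives $A=B$ and
$$B(S)\ge B_0+B(\{1,\dots,n\}\setminus S).$$
Taking $S=\{1,\dots,n\}$ shows that $B_1,\dots,B_n$ are not all zero. After normalization, they give every winning coalition weight at least $\frac12$. $\square$

## 3 Opinion pools as limits of MSR markets

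We now prove Theorem 1.

**Part 1.** Every closing price is obtained from $p_0,\pi_1,\dots,\pi_n$ by composing maps $T_u$. It is therefore a valid pool of these arguments, and is neutral if the rule is symmetric. These properties pass to locally uniform limits, and hence to $f$.

**Part 2.** Let $f_j(\pi)$ be the point of $[\min_{i\le j}\pi_i,\max_{i\le j}\pi_i]$ closest to $f(\pi)$. Then $f_2=\operatorname{med}(\pi_1,\pi_2,f)$, and $f_n=f$ by boundedness. For $j\ge3$, define
$$g_j(\pi_0,\pi)=\operatorname{med}(\pi_0,\pi_j,f(\pi)).$$
We have $f_j(\pi)=g_j(f_{j-1}(\pi),\pi)$. Indeed, if $f_{j-1}=f$, both sides equal $f$. If $f_{j-1}<f$, then $f_{j-1}=\max_{i<j}\pi_i$, and both sides equal $\min\{f,\max_{i\le j}\pi_i\}$. The remaining case is symmetric.

The pool $f_2\in\mathcal P_n$ is a median selection with weight $\frac12$ on opinions $1$ and $2$. The pool $g_j\in\mathcal P_{n+1}$ is one with weight $\frac12$ on opinions $0$ and $j$. By Theorem 2, all of them are implementable by static markets.

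Use a market for $f_2$ as the first session. Use a market for $g_j$ as session $j-1$, with its holders of opinion $0$ as followers. All prices stay in the range of $p_0,\pi_1,\dots,\pi_n$, and the limit functions are continuous. The compositions therefore converge to $f_n=f$ uniformly on compact sets. This uses $n-1$ sessions, the first of which has no followers.

**Part 3.** The pools implementable in $n-2$ sessions form a closed set, by a diagonal argument. To see that its complement is dense, take $f\in\mathcal P_n$ and $0<\varepsilon<\frac16$. With $f^*$ from (3), put
$$f^\varepsilon=\operatorname{med}(f-\varepsilon,\ f^*,\ f+\varepsilon).$$
This function is continuous and nondecreasing, lies between $f$ and $f^*$, and is neutral if $f$ is. So $f^\varepsilon\in\mathcal P_n$, and $|f^\varepsilon-f|\le\varepsilon$.

Let $v=\frac12+\varepsilon$, and let $\pi^{(j)}$ be the profile with $v$ in position $j$ and $\frac12$ elsewhere. Then $f^\varepsilon(\pi^{(j)})=f^*(\pi^{(j)})=v$ for every $j$. We show that any function with these values needs $n-1$ sessions.

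Suppose $k$-session markets implement such a function, and open them at $p_0=\frac12$. Pass to a subsequence along which, for all $s$ and $j$, the closing price of session $s$ at $\pi^{(j)}$ converges. Each limit is at most $v$. Let $J_s$ be the set of $j$ for which it equals $v$, with $J_0=\emptyset$.

Consider the sequence of $s$-th sessions. If $j\in J_s\setminus J_{s-1}$, then $\{j\}$ holds the price up at $v$. If $j\in J_s\cap J_{s-1}$, then $\{0,j\}$ does. By Corollary 2, if $J_s\setminus J_{s-1}$ contains two indices, then $J_s$ contains no third. Hence
$$|J_s|\le\max\{2,\ |J_{s-1}|+1\}.$$
By induction, $n=|J_k|\le k+1$. $\square$

## 4 A single trade as an average

We prove Proposition 1. Use the coordinate $x=g(p)$, with primes denoting derivatives in $x$. Put
$$L=\ell\circ g^{-1},\qquad S_j=s_j\circ g^{-1},\qquad Y=S_1-S_0,\qquad\lambda=\frac{1-\omega}{\omega}.$$
Then $S_1'=(1-p)Y'$ and $S_0'=-pY'$. Let $\psi_i$ be the $i$-th derivative of $\psi$ at $0$, and choose the unit of money so that $\psi_1=1$. Taking $g(q)=x-t$ and $g(\theta)=x+\lambda t$ in (2) gives, for small $t$,
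$$L(x+\lambda t)-L(x)=\psi\big(S_1(x)-S_1(x-t)\big)-\psi\big(S_0(x)-S_0(x-t)\big).$$
We compare derivatives in $t$ at zero.

The first derivative gives $Y'=\lambda L'$. Since $Y=dG/dp$, the rule is LMSR.

The second derivative gives
$$\lambda(\lambda+1)L''=\psi_2\big[(S_1')^2-(S_0')^2\big].\tag{12}$$
Thus $L''=-\gamma(1-2p)(L')^2$ for a constant $\gamma$. Write $\mu=p(1-p)$, so that $p'=\mu L'$. Differentiating once more,
$$L'''=2\gamma\big[\gamma+(1-4\gamma)\mu\big](L')^3.$$

The third derivative gives
$$\lambda^3L'''=\lambda L'''-3\psi_2(S_1'S_1''-S_0'S_0'')+\psi_3\big[(S_1')^3-(S_0')^3\big].$$
By the derivative of (12), this simplifies to
$$\lambda(\lambda+1)(\lambda+\tfrac12)L'''=\psi_3\lambda^3(1-3\mu)(L')^3.$$
So $\gamma[\gamma+(1-4\gamma)\mu]$ is a constant multiple of $1-3\mu$, which forces $\gamma\in\{0,1\}$. If $\gamma=0$, then $L''=0$ and the pool is logarithmic. If $\gamma=1$, then $p''=\mu[(1-2p)(L')^2+L'']=0$ and the pool is linear. $\square$
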